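\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbf R}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\CC}{\mathbf C}
\newcommand{\ii}{\mathrm i}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title{On the Transcendence of the Continuous Fermat-Weber Point of a Convex Polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Carlsson gave closed forms for the average Euclidean distance from a point to the boundary of a convex polygon and to its area. We ask when the point minimizing this distance can be written down as well. For a convex polygon with rational vertices, we prove that the optimal point of the boundary model either is rational or has a transcendental coordinate, and that one can decide which in polynomial time. In the area model, the point either is expressible by radicals or has a transcendental coordinate. In both models, a triangle with algebraic vertices has an algebraic optimal point only if it is equilateral, while infinitely many quadrilaterals with algebraic vertices and no rotational symmetry have one. These results are unconditional. Assuming Schanuel's conjecture, we also show that when the vertices are algebraic and the optimal point is not, the point has no finite expression in algebraic operations, exponentials and logarithms.
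\end{abstract}

\section{Introduction} \label{intro}

The oldest instance of the Fermat-Weber problem has an exact answer. Fermat asked for the point with the least total distance to three given points, and Torricelli constructed it with ruler and compass. With more customers, as in Weber's theory of industrial location \cite{W09}, one turns to iterative methods such as that of Weiszfeld \cite{W37}. The reason was found much later. In 1969, Cockayne and Melzak \cite{CM69} showed that ruler and compass do not suffice for five customers. In 1988, Bajaj \cite{B88} showed that radicals do not suffice either: the optimal point for five rational customers can be algebraic with an unsolvable Galois group.

In 2005, Fekete, Mitchell, and Beurer \cite{FMB05} gave exact algorithms for customers spread uniformly over a polygonal region, under the $L_1$ distance. In 2014, Zhang and Carlsson \cite{ZC14} took up the Euclidean distance for a convex polygon, with the customers spread along its boundary or over its area. They expressed both objective functions by square roots and inverse hyperbolic sines, and proposed to approximate the minimizers iteratively. Panov and Savvateev \cite{PS18} then characterized the optimal point of a triangular area as the point whose average distances to the three sides are equal, and Panov \cite{P20} bounded the position of the optimal point of a triangle in both models. We know of no earlier result on the arithmetic nature of these points. Bajaj's method does not apply directly, since the optimality condition contains logarithms.

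In this paper, we study how far the closed forms of \cite{ZC14} carry over from the objective function to its minimizer. We call a point \emph{algebraic} if both of its coordinates are algebraic numbers, and \emph{transcendental} otherwise. Our main result is that for a convex polygon with rational vertices, the optimal point of the boundary model is either rational or transcendental. The two cases can be told apart in polynomial time. In the area model, the point is either expressible by radicals or transcendental. Thus the situation found by Bajaj never occurs in these two models. Instead, transcendence sets in at once: in both models, the optimal point of every non-equilateral triangle with algebraic vertices is transcendental.

A transcendental point might still have a closed form involving logarithms or exponentials. We rule this out for all convex polygons with algebraic vertices, assuming Schanuel's conjecture. This is our only conditional result. The transcendence results rest on Baker's theorem on linear forms in logarithms \cite{B75}; for an earlier use of that theory in geometric optimization, see \cite{CCKPY06}.

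We proceed as follows. In Section \ref{gradient}, we split the gradient into an algebraic part and a logarithmic part. In Section \ref{field}, we prove the two dichotomies, and in Section \ref{triangle}, we treat triangles. Section \ref{decide} gives the algorithm, and Section \ref{closed} gives the conditional result. In Section \ref{examples}, we construct polygons whose optimal points are algebraic although no symmetry forces them to be.

\section{Splitting the Gradient into an Algebraic Part and a Logarithmic Part} \label{gradient}

Let $P$ be a convex polygon with vertices $P_1,\dots,P_n$ in counterclockwise order, no three of them collinear, and let $P_{n+1}=P_1$. Up to constant factors, the objective functions of the boundary model and the area model are
\[
f_1(X)=\int_{\partial P}\|X-\xi\|\,d\xi, \qquad f_2(X)=\int_{P}\|X-\xi\|\,d\xi ,
\]
taken with respect to arc length and area. Throughout, $s\in\{1,2\}$ denotes the model. The function $f_s$ is differentiable, strictly convex and coercive, so it has a unique minimizer $X_s$. If $X$ is not in the interior of $P$, then $P$ lies in a half-plane bounded by a line through $X$, and the derivative of $f_s$ at $X$ normal to this line is nonzero. Hence $X_s$ is an interior point.

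Let $l_i$, $T_i$ and $N_i$ be the length, the unit tangent and the outward unit normal of the edge $\overline{P_iP_{i+1}}$. For an interior point $X$, let
\[
z_i=P_i-X,\quad r_i=\|z_i\|,\quad h_i=\langle z_i,N_i\rangle,\quad a_i=\langle z_i,T_i\rangle,\quad b_i=\langle z_{i+1},T_i\rangle .
\]
Thus $h_i$ is an affine function of $X$, positive in the interior of $P$. Along the edge we have $\xi-X=h_iN_i+tT_i$ with $a_i\le t\le b_i$. As in \cite{ZC14}, the basic integral is
\[
\Lambda_i:=\int_{a_i}^{b_i}\frac{dt}{\sqrt{h_i^2+t^2}}=\sinh^{-1}\frac{b_i}{h_i}-\sinh^{-1}\frac{a_i}{h_i}>0 .
\]
Its exponential equals both $(r_{i+1}+b_i)/(r_i+a_i)$ and $(r_i-a_i)/(r_{i+1}-b_i)$. Adding the numerators and the denominators gives
\begin{equation}\label{gamma}
\gamma_i:=e^{\Lambda_i}=\frac{r_i+r_{i+1}+l_i}{r_i+r_{i+1}-l_i}.
\end{equation}

\begin{lemma}\label{grad}
At every interior point $X$,
\begin{equation}\label{split}
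-s\,\nabla f_s(X)=\Phi_s(X)+\sum_{i=1}^n\Lambda_i\,h_i^s\,N_i ,
\end{equation}
where
\[
\Phi_1(X)=\sum_{i=1}^n(r_{i+1}-r_i)\,T_i,\qquad \Phi_2(X)=\sum_{i=1}^n(b_ir_{i+1}-a_ir_i)\,N_i .
\]
\end{lemma}

\begin{proof}
The $i$th edge contributes to $-\nabla f_1$ the vector
\[
\int_{a_i}^{b_i}\frac{h_iN_i+tT_i}{\sqrt{h_i^2+t^2}}\,dt=\Lambda_ih_iN_i+(r_{i+1}-r_i)T_i .
\]
Next, $-\nabla f_2=\int_P\nabla_\xi\|\xi-X\|\,d\xi$. By the divergence theorem, this is the sum over the edges of $N_i$ times
\begin{equation}\label{edge}
\int_{a_i}^{b_i}\sqrt{h_i^2+t^2}\,dt=\frac12\left(b_ir_{i+1}-a_ir_i+h_i^2\Lambda_i\right).
\end{equation}
This gives \eqref{split} in both models.
\end{proof}

\section{The Field Generated by an Algebraic Optimal Point} \label{field}

We use Baker's theorem in the following form \cite[Theorem 2.1]{B75}: if $\lambda_1,\dots,\lambda_\rho$ are logarithms of algebraic numbers and are linearly independent over $\QQ$, then $1,\lambda_1,\dots,\lambda_\rho$ are linearly independent over the algebraic numbers. It lets us replace the weights $\Lambda_i$ in \eqref{split} by positive integers.

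\begin{lemma}\label{baker}
Suppose that the vertices of $P$ and the point $X_s$ are algebraic, and evaluate all quantities at $X_s$. Let $M\subseteq\RR^n$ be the space of vectors that satisfy every homogeneous rational linear relation satisfied by $\Lambda=(\Lambda_1,\dots,\Lambda_n)$. Then $\Phi_s(X_s)=0$, and
\begin{equation}\label{balance}
\sum_{i=1}^n m_i\,h_i^s\,N_i=0\qquad\text{for all }m\in M .
\end{equation}
Moreover, $M$ contains a vector of positive integers.
\end{lemma}

\begin{proof}
The numbers $\gamma_i$, $h_i$ and the vectors $N_i$, $\Phi_s(X_s)$ are algebraic. Choose among the $\Lambda_i$ a basis $\lambda_1,\dots,\lambda_\rho$ of their span over $\QQ$, and write $\Lambda_i=\sum_jc_{ij}\lambda_j$ with $c_{ij}\in\QQ$. The columns of $(c_{ij})$ span $M$. By Lemma \ref{grad},
\[
\Phi_s(X_s)+\sum_{j=1}^\rho\lambda_j\sum_{i=1}^nc_{ij}h_i^sN_i=0 .
\]
Baker's theorem, applied to each coordinate, shows that $\Phi_s(X_s)$ and all the inner sums vanish. Finally, rational vectors are dense in $M$, and $M$ contains the positive vector $\Lambda$. So it contains a positive rational vector, which we may scale.
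\end{proof}

Unlike the original optimality condition, equation \eqref{balance} is polynomial in $X$, and its degree is at most $s$.

\begin{theorem}\label{dichotomy}
Let the vertices of the convex polygon $P$ have coordinates in a number field $k\subset\RR$.
\begin{enumerate}
\item[(a)] Either $X_1\in k^2$, or $X_1$ is transcendental.
\item[(b)] Either the coordinates of $X_2$ generate an extension of degree at most $4$ of $k(l_1,\dots,l_n)$, and so are expressible by radicals over $k$, or $X_2$ is transcendental.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $X_s$ is algebraic, and take a positive integer vector $m\in M$. For $s=1$, equation \eqref{balance} reads
\begin{equation}\label{linear}
\left(\sum_{i=1}^nm_iN_iN_i^{\top}\right)X_1=\sum_{i=1}^nm_iN_iN_i^{\top}P_i .
\end{equation}
The matrices
\[
N_iN_i^\top=I-\frac{(P_{i+1}-P_i)(P_{i+1}-P_i)^\top}{l_i^2}
\]
have entries in $k$. The matrix on the left of \eqref{linear} is positive definite, since the $m_i$ are positive and the $N_i$ span the plane. Hence $X_1\in k^2$.

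For $s=2$, equation \eqref{balance} is a pair of equations of degree at most $2$ over $k'=k(l_1,\dots,l_n)$. Its Jacobian at $X_2$ is $-2\sum_im_ih_iN_iN_i^\top$, which is nonsingular. Every conjugate of $X_2$ over $k'$ is therefore a nonsingular solution too, and by B\'ezout's theorem there are at most four of these.
\end{proof}

\section{The Optimal Point of a Triangle} \label{triangle}

Lemma \ref{baker} also says that the algebraic part of the gradient must vanish by itself. For a triangle, this condition singles out a classical point.

\begin{lemma}\label{circum}
Let $P$ be any triangle and $X$ an interior point with $\Phi_s(X)=0$. Then $X$ is the circumcenter. If in addition $X=X_s$, then $P$ is equilateral.
\end{lemma}

\begin{proof}
Up to scale, the only linear relation among $T_1,T_2,T_3$ is $\sum_il_iT_i=0$, and the same holds for the $N_i$. So $\Phi_1(X)=0$ gives $r_{i+1}-r_i=c\,l_i$ for some $c$. Summing over $i$ gives $c=0$, and hence $r_1=r_2=r_3$.

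For $s=2$, identify the plane with $\CC$. Rotating $\Phi_2(X)=0$ by a right angle gives $\sum_i(b_ir_{i+1}-a_ir_i)T_i=0$. Substitute
\[
2a_iT_i=z_i+\bar z_iT_i^2,\qquad 2b_iT_i=z_{i+1}+\bar z_{i+1}T_i^2 .
\]
The terms $r_iz_i$ cancel in pairs, and after conjugation we are left with
\[
\sum_{i=1}^3\bar T_i^{\,2}\,(r_{i+1}z_{i+1}-r_iz_i)=0 .
\]
The linear form $y\mapsto\sum_i\bar T_i^{\,2}(y_{i+1}-y_i)$ on $\CC^3$ is nonzero, because no two sides are parallel. It vanishes at $(1,1,1)$. It also vanishes at $(z_1,z_2,z_3)$, where its value is $\sum_il_i\bar T_i$. These two vectors span its kernel, so
\[
r_iz_i=c\,z_i+c'\qquad(i=1,2,3)
\]
for some $c,c'\in\CC$. If $c'\ne0$, the three points $1/z_i=(r_i-c)/c'$ are collinear. But $0$ is interior to the convex hull of the $z_i$, and therefore also to that of the points $1/z_i=\bar z_i/r_i^2$. Hence $c'=0$, and again $r_1=r_2=r_3$.

Now suppose also that $X=X_s$. Then $\sum_i\Lambda_ih_i^sN_i=0$, so $\Lambda_ih_i^s/l_i$ does not depend on $i$. Let $R$ be the circumradius and $w_i=\Lambda_i/2$. By \eqref{gamma}, $l_i=2R\tanh w_i$, and so $h_i=R/\cosh w_i$. In both models,
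\[
\frac{\Lambda_ih_i^s}{l_i}=R^{s-1}\,\frac{s\,w_i}{\sinh(s\,w_i)} .
\]
The right side is strictly decreasing in $w_i>0$. Thus the $w_i$ are equal, and so are the $l_i$.
\end{proof}

The optimal point of an equilateral triangle is its centroid, by symmetry, and no equilateral triangle in the plane has rational vertices. Lemmas \ref{baker} and \ref{circum} therefore give the following.

\begin{theorem}\label{tri}
In either model, the optimal point of a triangle with algebraic vertices is algebraic if and only if the triangle is equilateral. In particular, it is transcendental for every triangle with rational vertices.
\end{theorem}

For example, the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$ has $X_s=(c_s,c_s)$, where $c_1$ and $c_2$ are transcendental numbers. Transcendence is also the typical case for any number of sides.

\begin{corollary}
For each $n\ge3$, there is an open dense set of convex $n$-gons in which every polygon with algebraic vertices has both $X_1$ and $X_2$ transcendental.
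\end{corollary}

\begin{proof}
The convex $n$-gons form a connected open subset of $\RR^{2n}$. The gradient \eqref{split} is analytic in $X$ and the vertices. The Hessian of $f_s$ is the integral of $(I-UU^\top)/\|\xi-X\|$, where $U$ is the unit vector from $X$ to $\xi$, and is positive definite. By the implicit function theorem, $\Phi_s(X_s)$ is an analytic function of the vertices.

Let the polygon tend to a non-equilateral triangle with $n-3$ extra vertices inside its sides. The minimizer varies continuously, and subdividing a side does not change $\Phi_s$. By Lemma \ref{circum}, $\Phi_s(X_s)$ has a nonzero limit. It is therefore nonzero on an open dense set, and Lemma \ref{baker} applies there. We intersect the sets for $s=1$ and $s=2$.
\end{proof}

\section{Deciding Whether the Optimal Point of the Boundary Model is Rational} \label{decide}

In this section, $s=1$ and the vertices are rational. After scaling, we assume that their coordinates are integers of absolute value at most $2^L$, where $L\ge1$. To recognize a rational optimum from an approximation, we need a bound on its denominator. The integers $m_i$ in \eqref{linear} depend on $X_1$ itself, but we shall see that they are much smaller than a large denominator would require.

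We write $\hgt$ for the absolute logarithmic Weil height. By a theorem of Schinzel \cite{S73}, every totally real algebraic number other than $0$ and $\pm1$ has height at least $\frac12\log\frac{1+\sqrt5}{2}>\frac15$.

\begin{lemma}\label{height}
If $X_1$ is rational and $H$ is the least common denominator of its coordinates, then $\log H=O(nL+n^2\log n)$, with a computable absolute constant.
\end{lemma}

\begin{proof}
Let $B=L+\log H$. The numbers $r_i^2$ and $l_i^2$ are positive rationals of height $O(B)$. By \eqref{gamma}, the $\gamma_i$ lie in a totally real field and have height $O(B)$. Choose an integer $D=O(nB)$ with $D\ge5n\max_i\hgt(\gamma_i)$.

We first bound the relations among the $\Lambda_i$, by a standard argument; see \cite{LP83}. Let $\sum_ik_i\Lambda_i=0$ be a nontrivial relation of minimal support, with coprime integer coefficients, and let $|k_j|$ be the largest of the $|k_i|$. Dirichlet's approximation theorem gives an integer $1\le q\le D^n$ and integers $p_i$ with
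\[
|p_i-qk_i/k_j|\le 1/D,
\]
where $p_j=q$, and $p_i=0$ whenever $k_i=0$. Let $\eta=\prod_i\gamma_i^{p_i}$. Since $\eta^{k_j}=\prod_i\gamma_i^{p_ik_j-qk_i}$, we have
\[
\hgt(\eta)\le\sum_i|p_i-qk_i/k_j|\,\hgt(\gamma_i)\le\frac15 .
\]
As $\eta$ is positive and totally real, $\eta=1$. So $(p_i)$ is also a relation. By minimality, it is an integer multiple of $(k_i)$, and hence $|k_j|\le D^n$.

Relations of minimal support span all relations. The space $M$ of Lemma \ref{baker} is thus defined by equations with integer coefficients of absolute value at most $D^n$. The polyhedron $\{m\in M: m_i\ge1\text{ for all }i\}$ is nonempty and has a vertex. By Cramer's rule, a multiple of this vertex is a positive integer vector with entries at most $n!\,D^{n^2}$.

Use this vector in \eqref{linear}, and multiply by $\prod_il_i^2$. We get a $2\times2$ integer system whose entries have $O(nL+n^2\log(nB))$ bits, and $H$ divides its determinant. Therefore
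\[
B\le C\left(nL+n^2\log(nB)\right)
\]
for an absolute constant $C$. Either $B\le2CnL$, or $B\le2Cn^2\log(nB)$, and the latter gives $B=O(n^2\log n)$.
\end{proof}

We also need an exact test of optimality. We use a theorem of Ge \cite{G93}: given a number field, nonzero elements $\epsilon_j$ of it, and integers $e_j$ written in binary, one can decide in polynomial time whether $\prod_j\epsilon_j^{e_j}=1$. The field generated by all the $\gamma_i$ may have exponential degree, so we must first reduce to quadratic fields.

\begin{lemma}\label{test}
Given a rational interior point $X$, one can decide in polynomial time whether $\nabla f_1(X)=0$.
\end{lemma}

\begin{proof}
The $2n$ numbers $a_i/h_i$, $b_i/h_i$ and the vectors $h_iN_i$ are rational. Call these numbers $\tau_1,\dots,\tau_{2n}$, and attach to them the vectors $V_j=-h_iN_i$ and $V_j=h_iN_i$, respectively. With $\perp$ denoting counterclockwise rotation by a right angle, \eqref{split} becomes
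\[
-\nabla f_1(X)=\sum_{j}\sqrt{1+\tau_j^2}\;V_j^\perp+\sum_j(\log\epsilon_j)\,V_j,\qquad \epsilon_j=\tau_j+\sqrt{1+\tau_j^2}.
\]
By Baker's theorem, this vanishes only if both sums do. Put $j$ and $j'$ in the same class when $(1+\tau_j^2)(1+\tau_{j'}^2)$ is the square of a rational number, which can be checked without factoring. Square roots from different classes are linearly independent over $\QQ$. The first sum can therefore be tested class by class in rational arithmetic.

After clearing denominators, each coordinate of the second sum has the form $\log\prod_c\eta_c$. Here $c$ runs over the classes, and $\eta_c=\prod_{j\in c}\epsilon_j^{e_j}$ has integer exponents of polynomial length. Let $K$ be the field generated by all the square roots. Its Galois group acts on the square roots of the class $c$ by a character $\chi_c$ with values $\pm1$, and different classes have different characters. Changing the sign of the square root sends $\epsilon_j$ to $-1/\epsilon_j$. So the image of $\eta_c$ in the vector space $K^\times\otimes\QQ$ lies in the eigenspace of $\chi_c$.

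It follows that $\prod_c\eta_c=1$ only if each $\eta_c$ is a root of unity. As $\eta_c>0$, this means that each $\eta_c=1$. These equations lie in fields of degree at most $2$, and Ge's algorithm decides them.
\end{proof}

\begin{theorem}\label{algorithm}
There is a deterministic algorithm, polynomial in the bit length of the input, that takes a convex polygon with rational vertices and either outputs $X_1$ as a pair of fractions or correctly reports that $X_1$ is transcendental.
\end{theorem}

\begin{proof}
Let $\theta$ be the polar angle about an interior point $X$, and let $U=(\cos\theta,\sin\theta)^\top$. Arc length on $\partial P$ is at least $\|\xi-X\|\,d\theta$, so
\[
\nabla^2f_1(X)=\int_{\partial P}\frac{I-UU^\top}{\|\xi-X\|}\,d\xi\succeq\int_0^{2\pi}(I-UU^\top)\,d\theta=\pi I .
\]
Hence $f_1(Y)-f_1(X_1)\ge\frac\pi2\|Y-X_1\|^2$ for $Y\in P$. Formula \eqref{edge} holds at every point of the plane, with $|h_i|$ in place of $h_i$ and with the last term omitted when $h_i=0$. It evaluates $f_1$ at a rational point in time polynomial in the input length and the number of bits required \cite{B76}. The ellipsoid method \cite[Section 4.3]{GLS88} therefore minimizes $f_1$ to within $2^{-b}$ in time polynomial in $n$, $L$ and $b$. Projecting the result onto $P$ does not increase $f_1$. So we can approximate $X_1$ to polynomially many bits in polynomial time.

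Let $H_0$ be the bound on $H$ from Lemma \ref{height}, and approximate each coordinate of $X_1$ with error less than $1/(2H_0^2)$. At most one fraction with denominator at most $H_0$ is that close to the approximation, and continued fractions find it if it exists. If we obtain an interior point that passes the test of Lemma \ref{test}, we output it. Otherwise $X_1$ is not rational, and by Theorem \ref{dichotomy}(a) it is transcendental.
\end{proof}

\section{Closed-form Expressions for the Optimal Point} \label{closed}

A number is \emph{elementary} if it lies in the smallest algebraically closed subfield of $\CC$ that is closed under exponentials and logarithms. This covers every finite expression in algebraic numbers, roots of polynomials, exponential, trigonometric and hyperbolic functions, and their inverses. Schanuel's conjecture states that if $\theta_1,\dots,\theta_p\in\CC$ are linearly independent over $\QQ$, then $\QQ(\theta_1,\dots,\theta_p,e^{\theta_1},\dots,e^{\theta_p})$ has transcendence degree at least $p$.

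Lin \cite{L83} and Chow \cite{C99} used this conjecture to exclude closed forms for the roots of equations such as $x+e^x=0$, by examining the last step of a shortest expression. We follow their plan. The geometric input is the next lemma, which is unconditional.

\begin{lemma}\label{valuations}
Let $P$ have algebraic vertices. Let $E\subset F$ be algebraically closed subfields of $\CC$, with $F$ of transcendence degree $1$ over $E$, and let $X\in F^2\setminus E^2$ be an interior point of $P$. For each valuation $v:F^\times\to\QQ$ that is trivial on $E$, define the polynomial map
\[
G_v(Y)=\sum_{i=1}^nv(\gamma_i)\,h_i(Y)^s\,N_i ,
\]
where the $\gamma_i$ are evaluated at $X$. Then the vectors $G_v(X)$ are not all rational multiples of one vector.
\end{lemma}

\begin{proof}
Let $\mathcal L_i$ be the projective line containing the $i$th edge. By convexity, no three of these lines have a common point. Put $u_i=r_i+r_{i+1}=l_i(\gamma_i+1)/(\gamma_i-1)$, and let $w_i$ be the coordinate along the $i$th edge, measured from its midpoint. Then $X$ lies on the ellipse with foci $P_i$ and $P_{i+1}$ given by
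\begin{equation}\label{ellipse}
4h_i^2=(u_i^2-l_i^2)\left(1-4w_i^2/u_i^2\right).
\end{equation}
If $\gamma_i\in E$, this ellipse is defined over $E$. Two different such ellipses meet only in points of $E^2$, so \emph{at most one $\gamma_i$ lies in $E$}.

Let $S_v=\{i:v(\gamma_i)\ne0\}$. If $\gamma_i\notin E$, then $i\in S_v$ for some $v$, since the $\gamma_i$-adic valuation of $E(\gamma_i)$ extends to $F$. Let $Q_v$ be the reduction of $X$ at $v$, a point of the projective plane over $E$. It lies on every projective curve over $E$ that contains $X$. If $i\in S_v$, then $u_i$ reduces to $\pm l_i$, and \eqref{ellipse} gives $v(h_i)>\min\{0,v(w_i)\}$. This says that $Q_v\in\mathcal L_i$. In particular, $S_v$ has at most two elements.

Suppose that the lemma fails. Then any two nonzero vectors $G_v(X)$ and $G_{v'}(X)$ satisfy $G_v(X)=c\,G_{v'}(X)$ with $c\in\QQ^\times$. If $Q_v$ is a finite point, this identity also holds at $Q_v$, where $G_v$ vanishes. Hence
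\begin{equation}\label{vanish}
G_{v'}(Q_v)=0 .
\end{equation}

First, suppose that $X$ lies on a real line $C$ defined over $E$. Then no $\gamma_i$ lies in $E$, since $C$ would meet the ellipse \eqref{ellipse} only in points of $E^2$. The line $C$ meets $\partial P$ in two points $Q\ne Q'$, lying on edges $i$ and $i'$. Choose $v$ and $v'$ with $i\in S_v$ and $i'\in S_{v'}$. Then $Q_v=Q$ and $Q_{v'}=Q'$. The edges in $S_v$ have linearly independent normals, because their lines pass through $Q$. So $G_v$ vanishes at no point of $C$ other than $Q$. Likewise, $G_{v'}$ vanishes at no point of $C$ other than $Q'$. This contradicts \eqref{vanish}.

In the remaining case, $h_i/h_j\notin E$ for all $i\ne j$. If $S_v$ consists of one edge, or of two parallel edges, then $G_v(X)$ is a nonzero multiple of their normal. If every nonempty $S_v$ were of this kind, all edges with $\gamma_i\notin E$ would be parallel. That is impossible, since at most one edge is left over. So some $S_v$ consists of two nonparallel edges $i$ and $j$. The vector $G_v(X)$ is then nonzero. It is not parallel to any $N_k$, because $\langle G_v(X),T_k\rangle=0$ would put $h_i/h_j$ in $E$.

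Consequently, every nonempty $S_{v'}$ consists of two nonparallel edges. By \eqref{vanish}, both of their lines pass through the finite point $Q_v$, so $S_{v'}=\{i,j\}$. Thus $\gamma_k\in E$ for all $k\ne i,j$. It follows that $P$ is a triangle and that $Q_v$ is the vertex opposite the third edge $k$. The ellipse \eqref{ellipse} of that edge is defined over $E$, so it passes through $Q_v$ as well as $X$. But the interior of the triangle formed by the foci and a point of an ellipse lies strictly inside the ellipse. This is again a contradiction.
\end{proof}

\begin{theorem}\label{schanuel}
Assume Schanuel's conjecture, and let $P$ be a convex polygon with algebraic vertices. In either model, if both coordinates of the optimal point are elementary, then both are algebraic.
\end{theorem}

\begin{proof}
Let $F_0$ be the field of algebraic numbers. There are $\theta_1,\dots,\theta_p$ and fields $F_0\subseteq\dots\subseteq F_p$ with $X_s\in F_p^2$, such that $F_j$ is the algebraic closure of $F_{j-1}(\theta_j,e^{\theta_j})$ and one of $\theta_j$, $e^{\theta_j}$ lies in $F_{j-1}$. Take $p$ minimal, and suppose that $p\ge1$. Then $X_s\notin F_{p-1}^2$, and each step has transcendence degree exactly $1$. The $\theta_j$ are linearly independent over $\QQ$, since a step that depended linearly on earlier ones could be omitted.

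Evaluate the $\Lambda_i$ at $X_s$. Choose $\theta_{p+1},\dots,\theta_{p'}$ among them so that $\theta_1,\dots,\theta_{p'}$ are linearly independent over $\QQ$ and $\Lambda_i=\sum_jc_{ij}\theta_j$ with $c_{ij}\in\QQ$. All the $e^{\theta_j}$ lie in $F_p$, by \eqref{gamma}. Schanuel's conjecture therefore makes $\theta_{p+1},\dots,\theta_{p'}$ algebraically independent over $F_p$. With $W_j=\sum_ic_{ij}h_i^sN_i\in F_p^2$, the optimality condition is
\[
\Phi_s(X_s)+\sum_{j=1}^{p'}\theta_jW_j=0 ,
\]
and so $W_j=0$ for $j>p$.

Let $v$ be a valuation of $F_p$ that is trivial on $F_{p-1}$. Then $v(\gamma_i)=\sum_jc_{ij}v(e^{\theta_j})$, and $v(e^{\theta_j})=0$ for $j<p$. Hence
\[
G_v(X_s)=\sum_jv(e^{\theta_j})\,W_j=v(e^{\theta_p})\,W_p
\]
for every $v$, contrary to Lemma \ref{valuations}. Thus $p=0$.
\end{proof}

\section{Algebraic Optimal Points Without Rotational Symmetry} \label{examples}

If a nontrivial rotation preserves $P$, then $X_s$ is the average of the vertices. Theorem \ref{tri} says that for triangles this is the only source of algebraic optimal points. We now show that the statement fails as soon as there are four sides.

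\begin{theorem}\label{kites}
In each model, there are infinitely many pairwise non-similar convex quadrilaterals with algebraic vertices, no rotational symmetry, and an algebraic optimal point.
\end{theorem}

\begin{proof}
Consider a kite that is symmetric about the horizontal axis, with one vertex on each half of the axis and with upper vertex $S$ at distance $1$ from the origin. The segment from the origin to $S$ cuts the upper half into two triangles. For $j=1,2$, let $\alpha_j$ be the angle of the $j$th triangle at $S$, and $\beta_j$ its angle at the vertex of the kite on the axis. These angles satisfy $\alpha_1+\beta_1+\alpha_2+\beta_2=\pi$, and the kite is a convex quadrilateral when $\beta_1,\beta_2<\pi/2$.

At the origin, the vertical component of \eqref{split} is zero. The two upper edges contribute $A+\Lambda g$ to the horizontal component, with opposite signs, where
\[
\Lambda(\alpha,\beta)=\log\left(\cot\frac\alpha2\,\cot\frac\beta2\right),\qquad g(\alpha,\beta)=\sin^s\!\alpha\,\sin\beta ,
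\]
\[
A(\alpha,\beta)=\begin{cases}(\sin\alpha-\sin\beta)\cot\beta, & s=1,\\ \cos\alpha\sin\beta+\sin^2\!\alpha\cot\beta, & s=2.\end{cases}
\]
So the origin is optimal if, for some $q$,
\begin{equation}\label{kite}
\begin{aligned}
A(\alpha_1,\beta_1)&=A(\alpha_2,\beta_2),\\
\Lambda(\alpha_1,\beta_1)&=q\,\Lambda(\alpha_2,\beta_2),\\
q\,g(\alpha_1,\beta_1)&=g(\alpha_2,\beta_2).
\end{aligned}
\end{equation}
For $q=2$, one solution is $\alpha_1=\beta_1=\alpha_2=\pi/6$, $\beta_2=\pi/2$, where the kite degenerates to an equilateral triangle. Put $x=d\alpha_1$, $y=d\beta_1$ and $\varepsilon=-d\beta_2$, so that $d\alpha_2=\varepsilon-x-y$. With $\tau=dq/q$ and $\lambda=\log(2+\sqrt3)$, the linearization of \eqref{kite} at this solution is
\[
3(x-y)+\varepsilon=0,\qquad \varepsilon-3(x+y)=\lambda\tau,\qquad s(\varepsilon-2x-y)-y=\frac{\tau}{\sqrt3}.
\]
It has the unique solution
\[
x=-\frac{\lambda\tau}{6},\qquad y=x+\frac\varepsilon3,\qquad \varepsilon=\frac{2\sqrt3-(3s+1)\lambda}{4s-2}\,\tau .
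\]
The last coefficient is negative, since $\lambda>1$. By the implicit function theorem, for each $q$ slightly less than $2$, the system \eqref{kite} has an isolated solution with $\beta_1<\beta_2<\pi/2$. This kite is convex and is not a parallelogram, so it has no rotational symmetry.

If $q$ is rational, then \eqref{kite} and the angle sum are locally equivalent to polynomial equations over $\QQ$ in the tangents of the four half-angles. An isolated real solution of such a system is algebraic, so the vertices are algebraic. Different values of $q$ give non-similar kites, because the $\Lambda_i$ at the optimal point are invariant under similarities.
\end{proof}

With more sides, we can make the vertices rational and remove all symmetry. So the rational case of Theorem \ref{algorithm} cannot be recognized by looking for a symmetry.

\begin{theorem}\label{thirty}
There is a convex $30$-gon with rational vertices and no nontrivial symmetry for which $X_1=X_2=0$.
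\end{theorem}

\begin{proof}
Identify the plane with $\CC$, and let
\[
Z=\{1\pm8\ii,\;7\pm4\ii,\;-8\pm\ii\},\qquad \zeta=\frac{100+\ii}{100-\ii}.
\]
The six points of $Z$ have modulus $\sqrt{65}$ and sum $0$. The twelve points of $Z\cup(-Z)$ are separated by arcs of more than $14^\circ$, and $\zeta$ is a rotation by an angle $\delta<1.2^\circ$. The $24$-gon with vertices $z$ and $z\zeta^3$, for $z\in Z\cup(-Z)$, is centrally symmetric. Both of its gradients therefore vanish at $0$.

Now add the six vertices $z\zeta$ with $z\in Z$. The polygon is still inscribed in the circle, and so is convex. The six modifications are rotated copies of one another. In each model, the one at $z$ thus changes the gradient at $0$ by $c_sz$, where $c_s\in\CC$ does not depend on $z$. These changes sum to zero, so $0$ remains optimal.

Each arc of size $\delta$ between consecutive vertices is followed by one of size $2\delta$ and preceded by one of more than $10^\circ$. Hence no reflection preserves the polygon. A rotation preserving it must preserve $Z$, the set of starting points of these arcs. It then preserves the unique closest pair $-8\pm\ii$ in $Z$, and so it is the identity.
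\end{proof}

\section{Discussions}

The results above limit what can be gained from the closed forms of \cite{ZC14}. By Theorem \ref{tri}, no method that starts from rational numbers and uses finitely many arithmetic operations and roots of polynomials can find the exact optimum of any triangle with rational vertices. Under Schanuel's conjecture, adding exponentials and logarithms does not help. In particular, no modification of the Weiszfeld procedure built from these operations could then end at the optimum after finitely many steps. For the boundary model with rational vertices, and under the same conjecture, Theorems \ref{dichotomy}, \ref{algorithm} and \ref{schanuel} settle the matter: the optimal point is elementary exactly when it is rational, and in that case it can be found in polynomial time.

Some questions remain. We do not know whether the area model admits a polygon with rational vertices whose optimal point is algebraic but irrational. We also do not know the least number of sides of a polygon with rational vertices that has a rational optimal point and no rotational symmetry; Theorems \ref{tri} and \ref{thirty} place it between $4$ and $30$ in both models. Finally, our arguments show that at least one coordinate is transcendental, and in general they do not say which.

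\end{document}
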